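\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Bh}{\widehat B}

\title{Coarse grid evaluation of the exponential of diffusive nonsymmetric grid matrices in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilevel algorithm is given that computes $\exp(-tA)v$ with error $\eps\|v\|$ in $O(N\log^c(N/\eps))$ operations, uniformly in $t\ge0$. Here $A$ is a nonsymmetric stencil matrix of order $N$ on a Cartesian grid of dimension $d=2$ or $3$, and the Hermitian part of $A/\|A\|$ is assumed to dominate a fixed multiple of the discrete $H^1$ form. This covers convection--diffusion in any incompressible flow with bounded cell P\'eclet number and bounded diffusion contrast. Neither the coefficients nor $v$ need be smooth, and the global P\'eclet number may grow with the grid. The same bound holds for the $\varphi$ function and, given its values, for every function analytic and bounded by one in the right half-plane. The algorithm is deterministic, and the count, made in exact arithmetic, includes the setup. For $d=3$ it uses fast matrix multiplication. On the same class of matrices, rational Krylov methods need at least of the order of $N^{1/(2d)}$ steps in the worst case.
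\end{abstract}

\section{Introduction}
The subject of this paper is the cost of applying the matrix exponential of a convection dominated grid operator to a vector. We show that, with suitable coarse spaces, a time interval of any length can be crossed for the price of polylogarithmically many explicit time steps.

We consider stencil matrices $A$ of order $N$ on a grid with $n^d$ nodes, $d\in\{2,3\}$, scaled so that $\|A\|\le1$. We call $A$ \emph{diffusive} if
\[
\gamma\re(Au,u)\ge\|\nabla u\|^2+n^{-2}\|u\|^2
\]
with a fixed $\gamma$, where $\nabla$ takes differences between neighboring nodes. Nothing further is asked of the skew-Hermitian part. The main result, Theorem~\ref{t:main}, is that
\[
O\bigl(N\log^c(N/\eps)\bigr)
\]
operations and evaluations of $f$ suffice to compute $f(A)v$ with error $\eps\|v\|$, for any $v$ and any $f$ analytic and bounded by one in the right half-plane. In particular, the bound for $f(z)=e^{-tz}$ does not depend on $t$. Operations are counted in exact arithmetic. Classical dense linear algebra is enough for $d=2$, while for $d=3$ matrices of order $p$ must be multiplied in $O(p^{5/2})$ operations.

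Our starting point is the coarse grid correction method of Botchev~\cite{Bot}, which evaluates the exponential of the smooth part of $v$ on a coarser grid. Its accuracy is limited by the defect $Q\tilde A-AQ$, where $Q$ is the prolongation and $\tilde A$ the coarse matrix. That paper leaves open the treatment of nonsymmetric matrices, nonsmooth data and a prescribed tolerance. It also identifies the obstacle to a full multigrid cycle: after a correction, the time dependent residual has no compact representation. Our algorithm keeps a compact representation of the solution instead. It represents the Laplace transform $(A+i\xi)^{-1}v$ for all frequencies $\xi$ at once, with one small coarse space for each pair of a cube in space and a window in frequency. As the cubes grow, the windows shrink.

If the numerical range of $A$ lies in a fixed sector, $O(\log(1/\eps))$ shifted linear systems suffice for the exponential~\cite{EH,LLPS}. Nearly linear algorithms are known in the sectorial and symmetric settings~\cite{GHK,OSV,OZ}. The sector opens as the P\'eclet number grows, and then fast linear solvers alone do not settle the matter, because the number of systems can grow like $\sqrt n$ or faster (Proposition~\ref{p:rat}). For directed graph Laplacians, a single system can be solved in nearly linear time~\cite{Coh}. Long random walks on Eulerian graphs can also be approximated in nearly linear time, but with a cost polynomial in $1/\eps$~\cite{Ahm}. P\'eclet robust compression of the inverse is studied in~\cite{Sau} for $C^1$ velocity fields. Coarse operators that follow the characteristics~\cite{DFK} and local multiscale spaces combined with exponential integrators~\cite{Nik} have been effective in computations. We know of no earlier bound for general variable coefficients that is nearly linear in $N$, polylogarithmic in $1/\eps$ and uniform in the global P\'eclet number.

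Several ingredients are borrowed. Trading resolution in space for resolution in frequency is the principle of butterfly algorithms~\cite{MB}, wave-ray multigrid~\cite{BrL} and the multiscale eigenbasis~\cite{LB}. Coarse spaces obtained by restricting local solutions come from~\cite{BaL}, and the use of nested regions to bound their dimension from~\cite{BH}. One of our estimates uses determinants in the way they are used for harmonic functions in~\cite{CM,Kle}. Another adds a damping term on cell averages, as in data assimilation~\cite{AOT}.

Section~\ref{s:set} fixes the assumptions and shows the limits of Krylov methods. Section~\ref{s:alg} presents and analyzes the algorithm, beginning with a single coarsening step. Section~\ref{s:mod} discusses model problems and shows that removing the diffusivity assumption would give nearly quadratic matrix multiplication. Section~\ref{s:con} concludes.

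\subsection{The basic count}
The following picture motivates the construction and is not used in the proofs. A pulse carried across a cube of side $m$ survives diffusion only if its width is about $\sqrt m$ or more. So the cube has about $m^{(d-1)/2}$ channels, each holding about $\sqrt m$ pulses. One coarse space for all frequencies would have dimension $m^{d/2}$. Its dense coarse matrix would have as many entries as the cube has nodes, and would cost more than that to compute.

Frequency windows of length $1/m$ separate the pulses. We then expect $\sqrt m$ spaces of dimension $m^{(d-1)/2}$. If dense matrices of order $p$ are handled in $p^\omega$ operations, the cost is $m^{1/2+(d-1)\omega/2}$, which equals the volume $m^d$ for $\omega=(2d-1)/(d-1)$. The picture fails in stagnant regions, where many modes share a window. Such windows are bisected, and we have to prove that there are few of them.

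\section{Problem setting and baseline methods}\label{s:set}
Let $d\in\{2,3\}$, let $n\ge2$ be a power of two and $\Omega=\{0,\dots,n-1\}^d$. Vectors are functions $u:\Omega\to\mathbb C^q$, so $N=qn^d$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The distance between nodes is the maximum norm distance modulo $n$, which permits periodic stencils.

For $D\subset\Omega$, let $P_D$ set a vector to zero outside $D$, and let $\|u\|_D=\|P_Du\|$. Vectors on $D$ are extended by zero. Let $\|\nabla u\|_D^2$ be the sum of $\|u(x)-u(y)\|^2$ over all unordered pairs $x,y\in D$ that differ by a coordinate unit vector, without wrapping around. We omit the subscript if $D=\Omega$. The assumptions on $A\in\mathbb C^{N\times N}$ are
\begin{gather}
\|A\|\le1,\qquad A_{xy}=0\quad\text{if }\dist(x,y)>1,\label{A1}\\
\gamma\re(Au,u)\ge\|\nabla u\|^2+n^{-2}\|u\|^2\quad\text{for all }u,\label{A2}
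\end{gather}
with a known $\gamma\ge1$. We put $\mu=1/(\gamma n^2)$, so that $\re(Au,u)\ge\mu\|u\|^2$. The initial value problem
\begin{equation}\label{ivp}
y'=-Ay+g,\qquad y(0)=v,
\end{equation}
has the solution $y(t)=e^{-tA}v+t\varphi(-tA)g$, where $\varphi(z)=(e^z-1)/z$.

\begin{note}
The normalization of $A$ only rescales time. A stencil of any fixed width is reduced to width one by merging blocks of nodes, which multiplies $q$ and $\gamma$ by constants. A Dirichlet problem on a subset of $\Omega$, satisfying \eqref{A2} for vectors supported there, is covered by extending its matrix by the identity and enlarging $\gamma$ by a constant factor.
\end{note}

An operation is an exact arithmetic operation, a square root or a comparison. The letter $C$ denotes computable constants depending only on $d,q,\gamma$, and $c$ denotes absolute constants. The notation $\Ot(\cdot)$ hides a factor $C\log^c(N/\eps)$, where $0<\eps\le1/2$ is the tolerance.

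For real $k\ge1$, a \emph{$k$-cell} is a product of intervals in $\Omega$, each with at most $k$ nodes. We use the discrete Poincar\'e inequality
\begin{equation}\label{poin}
\|u\|_F^2\le k^2\|\nabla u\|_F^2\qquad\text{if $u$ has zero mean on the $k$-cell $F$}.
\end{equation}
(A subscript on the norm of a vector always denotes a set of nodes.)

\subsection{Krylov subspace methods}
The standard bounds for polynomial Krylov methods in the convection dominated case require a number of steps proportional to $t\|A\|$~\cite{HL}. A rational Krylov method returns after $k$ steps a vector $r(A)v$, where the numerator and denominator of $r$ have degree at most $k$. The same is true of a contour quadrature with $k$ nodes. No choice of poles makes $k$ polylogarithmic on our class.

\begin{proposition}\label{p:rat}
For $n\ge64$ there are a matrix $A$ satisfying \eqref{A1}, \eqref{A2} with $q=1$, $\gamma=4d+2$, a unit vector $v$ and a time $t$ with the following property. If $r$ is rational of degree at most $k$ and $\|r(A)v-e^{-tA}v\|\le1/5$, then $2k\ge\frac78\lfloor\sqrt n/8\rfloor-1$.
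\end{proposition}

\begin{proof}
Let $(S_ju)(x)=u(x-e_j)$ be the cyclic shifts and
\[
(2d+1)A=(I-S_1)+\tfrac12\sum_{j=2}^d(2I-S_j-S_j^*)+n^{-2}I .
\]
The assumptions hold because $\re((I-S_j)u,u)=\frac12\|(I-S_j)u\|^2$. The normalized Fourier mode $\psi_p\propto e^{i\theta_px_1}$, $\theta_p=2\pi p/n$, has the eigenvalue $\lambda(\theta_p)$, where $\lambda(\theta)=(1-e^{-i\theta}+n^{-2})/(2d+1)$. Take $t=(2d+1)n/2$, $P=\lfloor\sqrt n/8\rfloor$ and $v=P^{-1/2}\sum_{p=1}^P\psi_p$. For $1\le p\le P$,
\[
e^{-t\lambda(\theta_p)}=(-1)^pe^{\eta_p},\qquad|\eta_p|\le\pi^2p^2/n+1/(2n)\le0.17,
\]
so $(-1)^p\re e^{-t\lambda(\theta_p)}\ge4/5$. Hence $(-1)^p\re r(\lambda(\theta_p))>0$ for all but $P/16$ indices, and $\re r(\lambda(\theta_p))$ changes sign at least $7P/8-1$ times. Write $r=r_1/r_2$ in lowest terms. These signs are those of $\re\bigl(r_1(\lambda(\theta))\overline{r_2(\lambda(\theta))}\bigr)$, a real trigonometric polynomial of degree at most $k$, which changes sign at most $2k$ times in a period.
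\end{proof}

Thus a method of this type that forms one fine grid vector per step needs $\Omega(N^{1+1/(2d)})$ operations in the worst case, however the shifted systems are solved.

\subsection{Dense matrix computations}
We set
\begin{equation}\label{om}
\omega=\frac{2d-1}{d-1},\qquad\text{so that}\qquad
\frac{(d-1)\omega}2=d-\frac12,\qquad\frac{(d-1)(\omega-1)}2=\frac d2 .
\end{equation}
Thus $\omega=3$ for $d=2$ and $\omega=5/2$ for $d=3$. Matrices of order $p$ can be multiplied in $O(p^\omega)$ operations, in the second case by~\cite{CW}. Block recursion gives the inverse and the Cholesky factor of a positive definite matrix at the same cost~\cite{BuH}.

We also use the following theorem of Sobczyk~\cite{Sob}. Given a Hermitian $\Gamma$ of order $p$ with $\|\Gamma\|\le1$ and $0<\eta<1/2$, one can deterministically compute a square matrix $S$ and a real diagonal $\Sigma$ with $\|\Gamma-S\Sigma S^*\|\le\eta$ and $\|S^*S-I\|\le\eta$ in $O(p^\omega\log^c(p/\eta))$ operations.

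\begin{lemma}\label{l:trunc}
Let $0\preceq\Gamma\preceq I$ have order $p$ and let $0<\tau\le1/2$. In $O(p^\omega\log^c(p/\tau))$ operations one can find $U$ with orthonormal columns such that $\|(I-UU^*)\Gamma^{1/2}\|\le3\tau$ and the number of columns is at most the number of eigenvalues of $\Gamma$ exceeding $\tau^2$.
\end{lemma}

\begin{proof}
Take $\eta=\tau^2$. Keep the $r$ columns of $S$ with $\Sigma_{jj}>4\tau^2$ and orthonormalize them by a Cholesky factorization. Since $S^*S\succeq I/2$, the matrix $S\Sigma S^*$ has $r$ eigenvalues above $2\tau^2$, so $\Gamma$ has $r$ above $\tau^2$. A unit vector $x$ orthogonal to the kept columns satisfies $x^*\Gamma x\le\tau^2+4\tau^2\|S^*x\|^2\le7\tau^2$.
\end{proof}

\section{Coarse spaces on frequency windows}\label{s:alg}
\subsection{A two-grid step}
Fix $v$ with $\|v\|=1$ and an integer $L\ge\max\{2,\log_2n\}$, to be chosen later. We wish to represent the vectors
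\[
u(\xi)=\mu(A+i\xi)^{-1}v,\qquad\xi\in[-2,2),
\]
which have norm at most one. A \emph{window} is an interval $W=[jw,(j+1)w)\subset[-2,2)$ with $j$ an integer and $w\in\{1,\frac12,\frac14,\dots\}$. Its length is $|W|=w$ and its midpoint is $\xi_W$.

On level $\ell\ge0$ we put
\[
m=2^\ell,\qquad a=\min\{m,n\},
\]
and divide $\Omega$ into $(n/a)^d$ dyadic \emph{cubes} of side $a$. Once $m\ge n$, the only cube is $\Omega$. For a cube $B$, let $B^\rho=\{x:\dist(x,B)\le\rho\}$ and $\Bh=B^a$. If $\ell\ge1$, we also put $D=B^{a/2}$. Then $D$ and $\Bh$ are unions of at most $6^d$ cubes of level $\ell-1$, and $P_DA=P_DAP_{\Bh}$.

A \emph{basis of accuracy $\delta$} for $(B,W)$ is a matrix $Q$ with orthonormal columns supported in $B$ such that
\[
\dist\bigl(P_Bu(\xi),\ran Q\bigr)\le\delta\qquad\text{for all }\xi\in W .
\]
Let $B$ have level $\ell\ge1$ and let $|W|=w\le1/m$. Suppose that every cube $B'\subset\Bh$ of level $\ell-1$ has a basis of accuracy $\delta$ for some window containing $W$. Collect the columns of these bases in $V$, and those supported in $B$ in $V_B$. For $z=(z_0,\dots,z_L,\alpha_0,\dots,\alpha_{L-1})$, with coefficient vectors $z_j$ and scalars $\alpha_j$, define a Hermitian matrix $H\succeq I$ by
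\begin{equation}\label{H}
z^*Hz=\|z\|^2+\delta^{-2}\sum_{j=0}^{L-1}\bigl\|(A+i\xi_W)Vz_j-wVz_{j+1}-\alpha_jv\bigr\|_D^2 .
\end{equation}
This chain of $L$ equations lets one matrix serve all frequencies in $W$. Let $E$ select the coordinates of $z_0$ that belong to $B$, so that $P_BVz_0=V_BEz$. The step is shown in Figure~\ref{f:two}.

\begin{figure}[ht]
\centering
\begin{tabular}{rl}
\multicolumn{2}{l}{$U:=\texttt{coarsen}(B,W,\delta)$}\\[1ex]
1.& Form $H$ by \eqref{H} and compute $\Gamma:=EH^{-1}E^*$.\\
2.& Compute $U$ from $\Gamma$ by Lemma~\ref{l:trunc} with $\tau:=7\delta/\mu$.\\
3.& The new basis is $Q_{B,W}=V_BU$. Only the prolongation $U$ is stored.
\end{tabular}
\caption{The two-grid step}\label{f:two}
\end{figure}

We assume throughout that $2^{-L}\le\delta\le\mu/14$. Note that
\begin{equation}\label{ell}
\{Ez:\ z^*Hz\le1\}=\{\Gamma^{1/2}x:\ \|x\|\le1\}.
\end{equation}

\begin{proposition}\label{p:acc}
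The matrix $Q_{B,W}$ is a basis of accuracy $\beta\delta$ for $(B,W)$, where $\beta=85\cdot6^{d/2}/\mu$.
\end{proposition}

\begin{proof}
Let $\xi\in W$, $u=u(\xi)$ and $\hat z=V^*u$. Then $\|\hat z\|\le1$ and $\|V\hat z-P_{\Bh}u\|\le6^{d/2}\delta$. Put $\zeta=i(\xi_W-\xi)/w$, so that $|\zeta|\le1/2$, and choose $z_j=\zeta^j\hat z$, $\alpha_j=\mu\zeta^j$. The $j$th residual in \eqref{H} is
\[
\zeta^jP_D\bigl((A+i\xi)V\hat z-\mu v\bigr)=\zeta^jP_D(A+i\xi)(V\hat z-P_{\Bh}u),
\]
and has norm at most $2^{-j}\cdot3\cdot6^{d/2}\delta$. Therefore $z^*Hz\le\frac43(2+9\cdot6^d)\le16\cdot6^d$. By \eqref{ell} and Lemma~\ref{l:trunc}, $P_BV\hat z$ lies within $4\cdot6^{d/2}\cdot3\tau=84\cdot6^{d/2}\delta/\mu$ of $\ran Q_{B,W}$. It also lies within $6^{d/2}\delta$ of $P_Bu$.
\end{proof}

The loss of a factor $\beta$ on each level is affordable, since the cost will depend only on $\log(1/\delta)$.

\subsection{Dimension of the coarse spaces}
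In this subsection a cube $B$ of level $\ell\ge1$ is fixed, and $M$ is the principal submatrix of $A$ on $D$. Define
\[
\nu(\xi,\theta)=\text{the number of singular values of $M+i\xi$ that do not exceed $\theta$}.
\]
We have $\|(M+i\xi)^{-1}\|\le1/\mu$. Splitting the singular value decomposition at $\theta$ gives
\begin{equation}\label{split}
(M+i\xi)^{-1}=G+G',\qquad\|G\|\le1/\theta,\qquad\rank G'=\nu(\xi,\theta).
\end{equation}
For any $k\ge1$, the set $D$ is a disjoint union of at most $C(1+a/k)^d$ $k$-cells. Each shell $S_j=B^j\setminus B^{j-1}$, $1\le j\le a$, is a disjoint union of at most $C(1+a/k)^{d-1}$ of them. Shells may be empty.

The Poincar\'e inequality alone gives $\nu(\xi,\theta)\le C(1+a\sqrt\theta)^d$ for each $\xi$. The first lemma shows that all frequencies spaced $\theta$ apart have to share this number.

\begin{lemma}\label{l:count}
If $0<w\le\theta$ and the real numbers $\xi_j$ are at least $w$ apart, then
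\[
\sum_j\nu(\xi_j,\theta)\le C\,\frac\theta w\,(1+a\sqrt\theta)^d .
\]
\end{lemma}

\begin{proof}
Let $k=(4\gamma\theta)^{-1/2}$. If $k\ge1$, let $\Pi$ be the orthogonal projector onto the vectors that are constant on each $k$-cell of $D$. Otherwise let $\Pi=I$. In both cases $\rank\Pi\le C(1+a\sqrt\theta)^d$, and by \eqref{A2} and \eqref{poin},
\[
4\theta\|(I-\Pi)u\|^2\le\re(Mu,u).
\]
So $M_1=M+4\theta\Pi$ satisfies $\re(M_1u,u)\ge4\theta\|u\|^2$. Put $\Phi(\xi)=4\theta(M_1+i\xi)^{-1}\Pi$. If $\|(M+i\xi)u\|\le2\theta\|u\|$, then
\[
\|u-\Phi(\xi)u\|=\|(M_1+i\xi)^{-1}(M+i\xi)u\|\le\tfrac12\|u\| .
\]
Hence $\Phi(\xi)$ has at least $\nu(\xi,2\theta)$ singular values of size $1/2$ or more, and $\nu(\xi,2\theta)\le4\|\Phi(\xi)\|_F^2$. Plancherel's identity and $\|e^{-tM_1}\|\le e^{-4\theta t}$ give
\[
\int_{\mathbb R}\|\Phi(\xi)\|_F^2\,d\xi=2\pi(4\theta)^2\int_0^\infty\|e^{-tM_1}\Pi\|_F^2\,dt\le4\pi\theta\rank\Pi .
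\]
Finally, $\nu(\xi_j,\theta)\le\nu(\xi,2\theta)$ for $|\xi-\xi_j|<w/2$, and these intervals are disjoint. Thus $w\sum_j\nu(\xi_j,\theta)\le16\pi\theta\rank\Pi$.
\end{proof}

The second lemma concerns local solutions at one frequency.

\begin{lemma}\label{l:harm}
Let $\xi\in\mathbb R$, and let $\sigma\ge0$, $\rho\ge L$ be integers with $\sigma+\rho\le a/2$. Let $\mathcal H$ be the space of vectors $u$ on $D$ with $(M+i\xi)u=0$ on $B^{\sigma+\rho}$. There is a subspace $Y$ of vectors on $B^\sigma$ such that $\dist(P_{B^\sigma}u,Y)\le2^{-L}\|u\|$ for all $u\in\mathcal H$ and
\begin{align}
\dim Y&\le C\bigl(1+a\sqrt{L/\rho}\bigr)^{d-1},\label{ha}\\
\dim Y&\le L\,\nu(\xi,\,4\cdot3^dL/\rho).\label{hb}
\end{align}
\end{lemma}

\begin{proof}
The least possible dimension is the number $r$ of singular values of $P_{B^\sigma}|_{\mathcal H}$ that exceed $2^{-L}$. We bound it in two ways.

\emph{Proof of \eqref{ha}.} Write $P_j=P_{B^j}$ and consider the Hermitian forms
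\[
e_j(u)=\|\nabla u\|_{B^j}^2+n^{-2}\|u\|_{B^j}^2 .
\]
They increase with $j$ and are at most $(4d+1)\|u\|^2$. For $u\in\mathcal H$ and $1\le j\le\sigma+\rho$ we have $\re(Au,P_ju)=0$. Only the shells $S_j$ and $S_{j+1}$ are coupled across the boundary of $B^j$, so
\begin{equation}\label{flux}
e_j(u)\le\gamma\re(AP_ju,P_ju)=-\gamma\re(A(I-P_j)u,P_ju)\le\gamma\|u\|_{S_j\cup S_{j+1}}^2 .
\end{equation}
Let $k\ge1$. Requiring zero means on the $k$-cells of $S_j$ and $S_{j+1}$ imposes at most $p$ linear conditions, for an integer $1\le p\le C(1+a/k)^{d-1}$ independent of $j$. Under these conditions, \eqref{poin} gives $\|u\|^2_{S_j\cup S_{j+1}}\le k^2(e_{j+1}(u)-e_{j-1}(u))$. With \eqref{flux} and $e_j\ge e_{j-1}$ this yields
\begin{equation}\label{grow}
e_{j+1}(u)\ge\Bigl(1+\frac1{\gamma k^2}\Bigr)e_{j-1}(u).
\end{equation}

Suppose that $r\ge2p$. Then $\mathcal H$ has a subspace of dimension $2p$ on which $e_\sigma(u)\ge n^{-2}4^{-L}\|u\|^2$. Restrict the forms to it and take determinants in an orthonormal basis. For $\sigma<j\le\sigma+\rho$, all eigenvalues of $e_{j+1}$ relative to $e_{j-1}$ are at least one. By \eqref{grow} and the min-max principle, $p$ of them are at least $1+1/(\gamma k^2)$. Hence
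\[
\det e_{j+1}\ge\bigl(1+1/(\gamma k^2)\bigr)^p\det e_{j-1}.
\]
Multiplying over $j=\sigma+1,\sigma+3,\dots$, we obtain
\[
\bigl(1+1/(\gamma k^2)\bigr)^{p\rho/2}\le\bigl((4d+1)n^24^L\bigr)^{2p}.
\]
Since $L\ge\log_2n$, this implies $\rho/k^2<C_0L$ for a constant $C_0$.

Now choose $k=(\rho/(C_0L))^{1/2}$. If $k\ge1$, the last inequality fails, so $r<2p$, which is \eqref{ha}. If $k<1$, observe that $P_\sigma u$ is determined by the values of $u$ on $S_{\sigma+1}$, because principal submatrices of $A+i\xi$ are invertible. Then $r\le Ca^{d-1}\le C(a/k)^{d-1}$.

\emph{Proof of \eqref{hb}.} Let $\rho_1=\lfloor\rho/L\rfloor\ge\rho/(2L)$. For $1\le j\le L$, let $\chi_j$ be multiplication by $(\sigma+j\rho_1-\dist(x,B))/\rho_1$, clipped to $[0,1]$. Let $\chi_{L+1}=I$. The commutator $K_j=M\chi_j-\chi_jM$ has norm at most $3^d/\rho_1$. It involves only nodes of $B^{\sigma+j\rho_1}$, so $K_j=K_j\chi_{j+1}$. For $u\in\mathcal H$ it follows that
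\[
(M+i\xi)\chi_ju=K_j\chi_{j+1}u .
\]
Use \eqref{split} with $\theta=4\cdot3^dL/\rho$. Then $\|GK_j\|\le1/2$ and $\chi_ju\in GK_j\chi_{j+1}u+\ran G'$. Iterating, we find that $\chi_1u$ lies within $2^{-L}\|u\|$ of
\[
\sum_{j=1}^L(GK_1)\cdots(GK_{j-1})\ran G',
\]
a space of dimension at most $L\nu(\xi,\theta)$. Since $\chi_1=1$ on $B^\sigma$, restriction to $B^\sigma$ proves \eqref{hb}.
\end{proof}

We now pass from one frequency to a window. Put
\[
\theta_m=16\cdot3^dL^2/m\quad\text{if }m<n,\qquad\theta_m=2/m\quad\text{if }m\ge n .
\]

\begin{proposition}\label{p:dim}
There is $\Lambda=CL^{2d}\ge q$ such that the number $r$ of columns produced by $\texttt{coarsen}(B,W,\delta)$, with $|W|=w\le1/m$, satisfies
\begin{align}
r&\le\Lambda\bigl(w^{-(d-1)/2}+\nu(\xi_W,2w)\bigr),\label{ra}\\
r&\le\Lambda\bigl(1+\nu(\xi_W,\theta_m)\bigr).\label{rb}
\end{align}
\end{proposition}

\begin{proof}
If $a<4L^2$, then $r\le qa^d\le\Lambda$. So let $a\ge4L^2$. We construct a space $Y$ such that
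\begin{equation}\label{goal}
\dist(P_BVz_0,Y)\le\tau=7\delta/\mu\qquad\text{whenever }z^*Hz\le1 .
\end{equation}
By \eqref{ell}, $\Gamma$ then has at most $\dim Y$ eigenvalues above $\tau^2$, and $r\le\dim Y$.

Let $z^*Hz\le1$, $T=M+i\xi_W$ and $x_j=P_DVz_j$. Then $\|x_j\|\le1$, and for $0\le j<L$,
\[
Tx_j=wx_{j+1}+\alpha_jP_Dv+b_j+s_j,\qquad b_j=-P_DA(I-P_D)Vz_j,\qquad\|s_j\|\le\delta .
\]
The vector $b_j$ has norm at most one and is supported in $S_{a/2}$. Put $\rho=\lceil a/(4L)\rceil$, so that $\rho\ge L$ and $L\rho<a/2$. In this proof let $P_j$ denote the projector for $B^{j\rho}$. We can write
\[
x_j=wT^{-1}P_{j+1}x_{j+1}+\alpha_jT^{-1}P_Dv+h_j+T^{-1}s_j,\qquad
h_j=T^{-1}\bigl(w(I-P_{j+1})x_{j+1}+b_j\bigr).
\]
Here $\|h_j\|\le2/\mu$ and $Th_j=0$ on $B^{(j+1)\rho}$. Lemma~\ref{l:harm} with $\sigma=j\rho$ gives a space $Y_j'$, independent of $z$, within $2^{1-L}/\mu$ of $P_jh_j$. Use \eqref{split} with $\theta=2w$ and set
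\[
Y_j=Y_j'+P_j\bigl(\ran G'+\mathbb C\,T^{-1}P_Dv\bigr),\qquad G_j=wP_jG .
\]
Then $\|G_j\|\le1/2$, and since $2^{-L}\le\delta$,
\[
\dist\bigl(P_jx_j-G_jP_{j+1}x_{j+1},\,Y_j\bigr)\le3\delta/\mu .
\]
Iterating shows that $P_0x_0=P_BVz_0$ lies within $2^{-L}+6\delta/\mu\le\tau$ of $Y=\sum_{j<L}G_0\cdots G_{j-1}Y_j$. This is \eqref{goal}, with
\[
\dim Y\le L\bigl(1+\nu(\xi_W,2w)+\max_j\dim Y_j'\bigr).
\]

By \eqref{ha}, $\dim Y_j'\le CL^{d-1}a^{(d-1)/2}$. As $a\le1/w$, this gives \eqref{ra}. If $m<n$, then $a=m$ and \eqref{hb} gives $\dim Y_j'\le L\nu(\xi_W,\theta_m)$. If $m\ge n$, then $B=\Omega$, all $h_j$ vanish, and we can take $Y_j'=\{0\}$. In both cases $2w\le\theta_m$, which gives \eqref{rb}.
\end{proof}

\subsection{The multigrid version}
By Lemma~\ref{l:count} there is a constant $C_1$ such that, for every cube of level $\ell\ge1$ and every window length $w$,
\begin{equation}\label{C1}
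\sum_{|W|=w}\nu(\xi_W,2w)\le C_1\max\{1,a\sqrt w\}^d .
\end{equation}
A basis on a window of length $w$ will be accepted if it has at most
\[
R(w)=(C_1+1)\Lambda\,w^{-(d-1)/2}
\]
columns. Otherwise the window is rejected and bisected. This threshold does not depend on the level, which will let us control the bisections that a cube inherits from smaller cubes.

Let $\ell_*$ be the first level with $2^{\ell_*}>2/\mu$. Put $\delta_\ell=\beta^\ell2^{-L}$, where $L$ is the least integer for which $3\delta_{\ell_*}/\mu^2\le\eps$. Then
\[
\ell_*\le C\log n,\qquad L\le C\bigl(\log^2n+\log(1/\eps)\bigr),
\]
and the earlier conditions on $L$ and on $\delta=\delta_0,\dots,\delta_{\ell_*-1}$ hold.

The algorithm is given in Figure~\ref{f:mg}. Each cube $B$ receives a partition $\mathcal W_B$ of $[-2,2)$ into windows and a basis for each of them. Above level zero, the bases are never formed on the fine grid. We keep the following \emph{Gram data} instead. Take a cube $B$ and a window $W$ of the common refinement of the partitions of the cubes of the same level in $\Bh$. Let $\widehat Q$ collect the bases of these cubes for the windows containing $W$. We store the Gram matrix of the columns of
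\begin{equation}\label{gram}
P_B\,[\,\widehat Q,\ A\widehat Q,\ v\,].
\end{equation}

\begin{figure}[ht]
\centering
\begin{tabular}{rp{0.85\linewidth}}
\multicolumn{2}{l}{$y:=\texttt{resolventSum}(A,v,(\xi_j,c_j)_{j=1}^J,\eps)$}\\[1ex]
0.& On level $0$, give each node the four windows of length one, each with the full basis of $q$ unit vectors. Compute the Gram data directly.\\[1ex]
1.& For $\ell=1,\dots,\ell_*$:\\
& (a) For each cube $B$ of level $\ell$, list the windows of the common refinement of the uniform partition of length $2^{-\ell}$ and of all $\mathcal W_{B'}$, where $B'\subset\Bh$ has level $\ell-1$.\\
& (b) For each listed $W$, compute $U_{B,W}:=\texttt{coarsen}(B,W,\delta_{\ell-1})$. If it has at most $R(|W|)$ columns, accept $W$ into $\mathcal W_B$. Otherwise reject $W$ and list its two halves.\\
& (c) When all cubes are done, compute the Gram data of level $\ell$.\\[1ex]
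2.& Set all coefficient vectors $y_{B,W}$ to zero. For each $j$, find the window $W\ni\xi_j$ on level $\ell_*$. With $Q=Q_{\Omega,W}$, add $c_j(Q^*AQ+i\xi_j)^{-1}Q^*v$ to $y_{\Omega,W}$.\\[1ex]
3.& For $\ell=\ell_*,\dots,1$ and each accepted pair $(B,W)$ of level $\ell$, split $U_{B,W}y_{B,W}$ into blocks according to the cubes $B'\subset B$ of level $\ell-1$. Add each block to $y_{B',W'}$, where $W\subset W'\in\mathcal W_{B'}$.\\[1ex]
4.& Return $y:=\sum Q_{B,W}y_{B,W}$, summed over level $0$.
\end{tabular}
\caption{The multigrid algorithm}\label{f:mg}
\end{figure}

\begin{theorem}\label{t:res}
Let $d\in\{2,3\}$ and let $A$ satisfy \eqref{A1}, \eqref{A2}. For any unit vector $v$, frequencies $\xi_1,\dots,\xi_J\in[-2,2)$ and weights $c_j\in\mathbb C$, the algorithm of Figure~\ref{f:mg} takes $\Ot(N+J)$ operations and returns $y$ with
\[
\Bigl\|y-\sum_{j=1}^Jc_j(A+i\xi_j)^{-1}v\Bigr\|\le\eps\sum_{j=1}^J|c_j| .
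\]
\end{theorem}

\begin{proof}
\emph{Rejections.} If a window of length $w$ is rejected at a cube of side $a$, then \eqref{ra} gives $\nu(\xi_W,2w)>C_1w^{-(d-1)/2}$. By \eqref{C1} this is impossible for $a\sqrt w\le1$. So the bisection stops, and only $O(\log n)$ window lengths occur. For $a\sqrt w>1$, \eqref{C1} allows at most $a^dw^{d-1/2}$ rejections of length $w$ at the cube. Summing over cubes and levels,
\begin{equation}\label{rej}
\#\{\text{rejections of length }w\}\le\ell_*\,n^dw^{d-1/2}.
\end{equation}

\emph{Error.} The bases on level $0$ are exact. By Proposition~\ref{p:acc}, those on level $\ell$ have accuracy $\delta_\ell$. The matrix $A+i\xi_j$ has norm at most $3$ and coercivity constant $\mu$. By C\'ea's lemma, the Galerkin solution in step 2 satisfies
\[
\|Q(Q^*AQ+i\xi_j)^{-1}Q^*v-(A+i\xi_j)^{-1}v\|\le\frac3\mu\cdot\frac{\delta_{\ell_*}}\mu\le\eps .
\]
Since $Q_{B,W}=V_BU_{B,W}$, step 3 passes the sum $\sum Q_{B,W}y_{B,W}$ from each level to the next without changing it. This proves the error bound.

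\emph{Cost of one job.} A \emph{job} $(B,W)$ on level $\ell\ge1$ is a call of \texttt{coarsen} or the computation of one Gram matrix \eqref{gram}. In either case $W$ lies in one window of each cube of level $\ell-1$ in $\Bh$, so $V$ is defined.

Let $B'\subset D$ have level $\ell-1$. Then $\widehat{B'}\subset\Bh$. Up to zero columns, $P_{B'}[V,AV,v]$ is therefore one of the matrices \eqref{gram} of level $\ell-1$. Adding their Gram matrices over $B'\subset D$ gives all inner products needed in \eqref{H}. Adding them over $B'\subset B$ gives the Gram matrix of $P_B[V,AV,v]$. On level $\ell$, the matrix $\widehat Q$ equals $V$ times a block diagonal matrix of prolongations, so the new Gram matrix follows by $O(1)$ matrix products.

Thus a job costs $\Ot((1+r)^\omega)$, where $r$ is the largest dimension of an accepted basis for a pair $(B',W')$ on level $\ell-1$ or $\ell$ with $B'\subset\Bh$ and $W'\supset W$.

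\emph{Jobs with $|W|=w<1/m$.} Since $R$ is decreasing, $r\le R(w)$. By \eqref{om}, the job costs $\Ot(w^{-(d-1/2)})$.

Each window in a common refinement of dyadic partitions belongs to one of these partitions. So a window of length $w<1/m$ listed at $B$ either arose from a rejection at $B$, or was listed at a cube of level $\ell-1$ in $\Bh$. In the second case we repeat the argument. No such window exists on level $0$. Hence, for both kinds of job, $W$ is half of a window that was rejected at a cube of level at most $\ell$ contained in $B^{3a}$. Charge the job to that rejection.

A rejection is charged by $O(1)$ jobs on each level, because only $O(1)$ cubes $B$ of that level have the rejecting cube in $B^{3a}$. By \eqref{rej}, these jobs cost in total
\[
\sum_w\ell_*^2\,n^d(2w)^{d-1/2}\;\Ot\bigl(w^{-(d-1/2)}\bigr)=\Ot(N).
\]

\emph{Jobs with $|W|=1/m$.} The bases involved have windows of length $1/m$ on level $\ell$, and of length $1/m$ or $2/m$ on level $\ell-1$. Each is involved in $O(1)$ such jobs. It therefore suffices to show, for every cube $B$ on every level and for $w\in\{1/m,1/(2m)\}$, that
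\begin{equation}\label{long}
\sum_{W\in\mathcal W_B,\ |W|=w}(1+r_W)^\omega=\Ot(a^d),
\end{equation}
where $r_W$ is the dimension of $Q_{B,W}$. This is clear on level $0$.

On other levels put $\nu_W=\nu(\xi_W,\theta_m)$. If $\nu_W=0$, then $r_W\le\Lambda$ by \eqref{rb}. Otherwise $r_W\le\min\{R(w),2\Lambda\nu_W\}$. By \eqref{om}, in both cases
\[
(1+r_W)^\omega=\Ot\bigl(1+R(w)^{\omega-1}\nu_W\bigr)=\Ot(1+m^{d/2}\nu_W).
\]
There are at most $8m$ windows, and Lemma~\ref{l:count} gives $\sum_W\nu_W=\Ot((1+a/\sqrt m)^d)$. The sum in \eqref{long} is thus $\Ot(m+(\sqrt m+a)^d)$. This is $\Ot(a^d)$, because $m\le4\gamma a^2$ and $d\ge2$. Summing over cubes and levels gives $\Ot(N)$.

\emph{The remaining steps.} On level $\ell_*$ we have $\theta_m=2/m<\mu$, so $\nu(\xi,\theta_m)=0$. By \eqref{rb}, all bases there have at most $\Lambda$ columns. The matrices $Q^*AQ$ and $Q^*v$ are part of the Gram data, and windows are located by binary search. So step 2 costs $\Ot(N+J)$. Step 3 applies each prolongation once and costs no more than step 1. Steps 0 and 4 cost $O(N)$.
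\end{proof}

\subsection{Evaluation of the matrix functions}
By Theorem~\ref{t:res}, $N$ shifts cost essentially no more than one. We can therefore use a contour that passes very close to the imaginary axis.

\begin{theorem}\label{t:main}
Let $d\in\{2,3\}$, let $A$ satisfy \eqref{A1}, \eqref{A2}, and let $0<\eps\le1/2$. Let $f$ be analytic for $\re z>0$, with $|f(z)|\le1$ for $\re z\ge\mu/4$, $|z|\le3$. For every $v$, a vector $y$ with
\[
\|y-f(A)v\|\le\eps\|v\|
\]
can be computed deterministically with at most $CN\log^c(N/\eps)$ operations and evaluations of $f$. Here $C$ depends only on $d,q,\gamma$, and $c$ is absolute.
\end{theorem}

\begin{proof}
Let $\|v\|=1$. Write $f(A)v$ as the integral of $f(z)(z-A)^{-1}v/(2\pi i)$ over the boundary of the rectangle $\mu/2\le\re z\le2$, $|\im z|\le2$. This contour has length at most $12$ and distance at least $\mu/2$ from the numerical range of $A$. Cut it into $O(1/\mu)$ segments of length at most $\mu/4$.

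On the disc of radius $\mu/4$ about the midpoint of a segment, $f(z)(z-A)^{-1}v$ is analytic and has norm at most $4/\mu$. On the segment it therefore differs from its Taylor polynomial of degree $s-1$ by at most $8\cdot2^{-s}/\mu$. Let $s$ be the least power of two with $2^s\ge64/(\mu\eps)$. On each segment use Fej\'er's rule with $s$ Chebyshev nodes. It has positive weights, is exact for degree $s-1$, and can be set up with square roots. We obtain $J=O(s/\mu)$ nodes $z_j$ and weights $c_j$, which include the factors $f(z_j)$, with
\[
\Bigl\|f(A)v-\sum_jc_j(z_j-A)^{-1}v\Bigr\|\le\frac{32\cdot2^{-s}}\mu\le\frac\eps2,\qquad\sum_j|c_j|\le2 .
\]
Since $d\ge2$, we have $J=\Ot(N)$.

On three sides of the rectangle $|z_j|\ge2$. There we replace $(z_j-A)^{-1}$ by $\sum_{p<s}z_j^{-p-1}A^p$, with total error at most $2\cdot2^{-s}\le\eps/4$. The sum of these terms is one polynomial in $A$ of degree below $s$. It is formed and applied in $O((J+N)s)$ operations.

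On the left side $z_j=\mu/2-i\xi_j$ with $|\xi_j|<2$, and $(z_j-A)^{-1}=-(A'+i\xi_j)^{-1}$ with $A'=A-\mu I/2$. From $\re(Au,u)\ge\mu\|u\|^2$ we get $\|A'u\|\le\|Au\|$ and $\re(A'u,u)\ge\frac12\re(Au,u)$. So $A'$ satisfies \eqref{A1}, \eqref{A2} with $2\gamma$. Theorem~\ref{t:res} with tolerance $\eps/8$ evaluates this part of the sum with error at most $\eps/4$ in $\Ot(N)$ operations.
\end{proof}

\begin{corollary}\label{c:ivp}
Let $d\in\{2,3\}$ and let $A$ satisfy \eqref{A1}, \eqref{A2}. For every $t\ge0$, the solution $y(t)$ of \eqref{ivp} can be computed with error $\eps(\|v\|+\|g\|)$ using $CN\log^c(N/\eps)$ operations and scalar exponentials. The constants do not depend on $t$.
\end{corollary}

\begin{proof}
For $\re z\ge\mu/4$ we have $|e^{-tz}|\le1$ and $|t\varphi(-tz)|=|1-e^{-tz}|/|z|\le8/\mu$. Apply Theorem~\ref{t:main} to $e^{-tz}$ with tolerance $\eps$, and to $\mu t\varphi(-tz)/8$ with tolerance $\mu\eps/8$.
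\end{proof}

The higher functions $\varphi_k(-tz)$ of exponential integrators are bounded by $1/k!$ in the right half-plane, so Theorem~\ref{t:main} applies to them directly.

\begin{note}
For conservative problems with periodic or no-flux boundary conditions, $A$ and $A^*$ annihilate the constant vectors, and \eqref{A2} holds without the term $n^{-2}\|u\|^2$. The cost bound for $e^{-tA}v$ remains valid. If $t\ge\gamma n^2\ln(1/\eps)$, then \eqref{poin} shows that $e^{-tA}v$ is within $\eps\|v\|$ of the mean of $v$. Otherwise write $e^{-tA}=e^{t/n^2}e^{-2tA'}$ with $A'=(A+n^{-2}I)/2$, and apply the corollary to $A'$ with tolerance $\eps^{1+\gamma}$.
\end{note}

\begin{note}
The restriction $d\le3$ enters only through \eqref{om}. The bound $9/4$ on the matrix multiplication exponent announced in~\cite{OAI} would extend the results to $d=4$. We do not use it.
\end{note}

\section{Model problems}\label{s:mod}
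\subsection{Convection--diffusion in a rough flow}
Discretize $u_t=\operatorname{div}(\kappa\nabla u)-\operatorname{div}(bu)$ on the unit square or cube, with homogeneous Dirichlet conditions and $h=1/(n+1)$, by
\[
(A_hu)(x)=\sum_{y\sim x}\Bigl(\kappa_{xy}\frac{u(x)-u(y)}{h^2}+b_{xy}\frac{u(x)+u(y)}{2h}\Bigr).
\]
The sum is over the $2d$ neighbors of $x$ in $\mathbb Z^d$, and $u=0$ outside $\Omega$. The real coefficients are arbitrary subject to
\[
0<\kappa_{\min}\le\kappa_{xy}=\kappa_{yx}\le\kappa_{\max},\qquad b_{xy}=-b_{yx},\qquad|b_{xy}|\le b_{\max},\qquad\sum_{y\sim x}b_{xy}=0 .
\]
The convective part is then skew-symmetric, and $\|A_h\|\le\alpha=4d\kappa_{\max}/h^2+db_{\max}/h$. The form of the diffusive part is at least $\kappa_{\min}h^{-2}\max\{\|\nabla u\|^2,n^{-2}\|u\|^2\}$. Thus $A_h/\alpha$ satisfies \eqref{A1}, \eqref{A2} with
\[
\gamma=8d\,\frac{\kappa_{\max}}{\kappa_{\min}}+2d\,\frac{b_{\max}h}{\kappa_{\min}} .
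\]
Only the contrast and the cell P\'eclet number appear. The global P\'eclet number $b_{\max}/\kappa_{\min}$ may be of order $n$, and the flow may have closed streamlines, stagnation regions and variation on the scale of the grid.

The Lax--Friedrichs flux adds $b_{\max}h/2$ to every $\kappa_{xy}$. For that scheme, $\gamma$ is bounded in terms of the contrast alone, however small the physical diffusion is. One may also add any local skew-Hermitian term of norm $O(\alpha)$, such as an imaginary potential or a coupling between several diffusing components.

\subsection{A system without diffusion}
The analysis in~\cite{Bot} assumes only $\re(Au,u)\ge0$. A nearly linear bound in that generality would have a strong consequence.

\begin{proposition}\label{p:hard}
Let $d=q=2$. Suppose that $e^{-tA}v$ can be computed with error $\eps\|v\|$ in $\Ot(N)$ operations for all skew-Hermitian $A$ satisfying \eqref{A1} and all $0\le t\le8n^4$. Then two $n\times n$ matrices with entries $0$ and $1$ can be multiplied in $O(n^2\log^cn)$ operations.
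\end{proposition}

\begin{proof}
Let $(Su)(x)=u(x+1)$ be the cyclic shift of order $n$, and let $T=\frac i2(e^{i\pi/(2n)}S+e^{-i\pi/(2n)}S^*)$. Its eigenvectors are $\psi_p(x)=n^{-1/2}e^{2\pi ipx/n}$, with eigenvalues $i\lambda_p$, where $\lambda_p=\cos(2\pi p/n+\pi/(2n))$. The product formula for a difference of cosines gives $|\lambda_p-\lambda_{p'}|\ge4/n^2$ for $p\ne p'$.

Given the matrices $X$ and $Y$, let $\mathcal X$ multiply a grid function by $X(x,y)$. Let $T_x$ and $T_y$ act in the first and second coordinate. Put
\[
A=\begin{pmatrix}T_x&\eta\mathcal X\\-\eta\mathcal X&T_y\end{pmatrix},\qquad
v=\begin{pmatrix}v_1\\0\end{pmatrix},\qquad
v_1(x,y)=n\sum_p\psi_p(x)\psi_p(y)Y(y,p),
\]
with $t=4n^4$ and $\eta t=1/(4n^2)$. Then $\|v\|\le n^{3/2}$. The hypothesis, applied to $A/2$ and $2t$, lets us compute $e^{-tA}v$ with $\eps=1/(32n^4)$.

By Duhamel's formula, the second component of $e^{-tA}v$ is $\eta\int_0^te^{-(t-s)T_y}\mathcal Xe^{-sT_x}v_1\,ds$, up to an error of norm at most $(\eta t)^2\|v\|/2$. For fixed $x$, the coefficient of $\psi_p(y)$ in this expression is
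\[
\eta\sum_{p'}\psi_{p'}(x)\Bigl(\sum_yn\overline{\psi_p(y)}\psi_{p'}(y)X(x,y)Y(y,p')\Bigr)\int_0^te^{-i(t-s)\lambda_p-is\lambda_{p'}}\,ds .
\]
The term $p'=p$ has modulus $\eta tn^{-1/2}(XY)(x,p)$. In each other term the integral is at most $n^2/2$ in modulus, so together they contribute at most $\eta n^{7/2}/2$. Multiply the modulus of the computed coefficient by $\sqrt n/(\eta t)$. The result differs from the integer $(XY)(x,p)$ by at most
\[
\frac{n^4}{2t}+\frac{\eta tn^2}2+\frac{\eps n^2}{\eta t}=\frac38 .
\]
Fast Fourier transforms give $v_1$ and the coefficients, and binary search does the rounding, in $O(n^2\log n)$ operations.
\end{proof}

\section{Conclusions}\label{s:con}
For diffusive stencil matrices on grids in two and three dimensions, the actions of the exponential and the $\varphi$ functions can be computed to any tolerance in a nearly linear number of operations. The bound is uniform in time and needs neither symmetry nor smoothness. The coarse spaces depend on the matrix, the input vector and the frequency window. They are built in $O(\log n)$ levels, the cubes on each level are treated independently, and there is no time stepping.

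This is a complexity result. The logarithmic factors are large, and we have neither analyzed rounding errors nor tested an implementation. It remains open whether the bound for $d=3$ can be reached with classical matrix multiplication. Schemes whose dissipation is of higher order, or vanishes across the flow, do not satisfy \eqref{A2} with a fixed $\gamma$ and would need different estimates.

\end{document}
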